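\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmq}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\frac1n\sum_{i}}
\newcommand{\hr}{\hat r^{\varepsilon}_{n,p}}
\newcommand{\FF}{\mathcal F}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The bias of Sinkhorn barycenters of point clouds\\ is a nonlinear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the leading term of the bias of the Wasserstein and Sinkhorn barycenters of $n$ smoothly mis-aligned clouds of $p$ points in $\R^d$, $d\ge2$, as $n,p\to\infty$ at any relative speed. Without regularization the bias has order $p^{-2/d}$, or $(\log p)/p$ in the plane. For translated clouds it is one backward step of a fast diffusion equation. Entropic regularization adds a forward diffusion, and the two effects combine through a single function that depends only on $d$. We prove that this function is strictly increasing. It follows that, for translated clouds, no choice of the regularization parameter, even a data-driven one, cancels the leading term unless the underlying density is uniform.
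\end{abstract}

\section{Introduction}

\subsection{Motivations}

Suppose that $n$ point clouds of size $p$ are sampled from deformed copies of a density $\rho$ on $\R^d$, as in flow cytometry with $n$ patients. Bigot, Cazelles and Papadakis \cite{BCP} estimate $\rho$ by the Sinkhorn barycenter $\hr$ of the clouds. They regard the regularization parameter $\eps$ as a bandwidth and select it by the Goldenshluger--Lepski method.

For $n=1$ the analogy is exact: $\hr$ is a Gaussian kernel estimator, with bias about $\frac\eps4\Delta\rho$. For several clouds there is a second effect. The barycenter averages points that are matched imperfectly, and averaging contracts the distribution. This contraction persists however many clouds are observed. We ask what the resulting bias is, and whether $\eps$ can be tuned so that the blur cancels the contraction.

\subsection{Related works}

\subsubsection{Barycenters of empirical measures}

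Wasserstein barycenters were introduced in \cite{AC}, and deformation models like ours are studied in \cite{BK}. The blur caused by entropy is described for Gaussian inputs in \cite{JCG}. Chizat \cite{Ch} shows that, for smooth inputs, two regularizations can be balanced against each other. The sampling error in dimension $d\ge2$ is bounded from above in \cite{BCP,Ch,HMZ,LZC}, among others. The contraction is understood on the line, through order statistics \cite{BGKL,PSWG}, and was observed numerically in higher dimension in \cite[Appendix A]{LC}. We know of no earlier formula for it when $d\ge2$, with or without regularization.

\subsubsection{Random matching}

Let $\mu_N$ be the empirical measure of $N$ independent points. We use two known results.
\begin{itemize}
\item If $d\ge3$, $k\ge1$ and the points are uniform on $Q=(0,1)^d$, then $N^{k/d}\,\E W_k^k(\mu_N,1_Q)$ has a finite positive limit \cite{GT}. For $k=2$ we call it $\beta_d$.
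\item If the points have a H\"older density $\rho$, bounded below on a bounded connected Lipschitz domain $\Omega\subset\R^2$, then $\E W_2^2(\mu_N,\rho)\sim\beta_2|\Omega|(\log N)/N$, where $\beta_2=1/(4\pi)$ \cite[Theorem 1.1]{AGT}.
\end{itemize}
The quadratic cost for non-uniform densities in dimension $d\ge3$ is determined in \cite{HGT}; see also \cite{HW}. Xu \cite{Xu} treats distinct distributions in the plane, using the metric induced by the transport map. These works concern the value of an unregularized problem with prescribed marginals. Our question concerns the minimizer of a problem with a free marginal.

\subsection{Contributions}

Throughout, $h^2=p^{-2/d}$ if $d\ge3$, and $h^2=(\log p)/p$ if $d=2$.

\subsubsection{A formula for the bias}

For translated clouds and $\eps=th^2$, we prove that, in the sense of distributions,
\begin{equation}\label{intro}
\E\hr=\rho+h^2\,\Delta\big[1_\Omega\,\rho^{1-2/d}\,\Phi(t\rho^{2/d})\big]+o(h^2).
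\end{equation}
Here $\Omega=\{\rho>0\}$, and $\Phi$ depends only on $d$. It satisfies $\Phi(0)=-\beta_d/(2d)$, which gives a backward fast diffusion, and $\Phi(s)\sim s/4$ at infinity, which gives the kernel bias. Theorem \ref{thm:warp} covers smooth nonlinear deformations.

\subsubsection{Limits of data-driven regularization}

The function $\Phi$ is strictly increasing. The effective diffusivity is therefore positive where the density is above a threshold and negative where it is below. Theorem \ref{thm:barrier} deduces a lower bound on the error that holds for all $\eps\ge0$ simultaneously.

\subsubsection{Method of proof}

Two exact identities express the bias as a derivative of the optimal value with respect to the ground metric. We compute the limit of this value for all metrics, and differentiate it. Changes of variables are used in a similar spirit for Coulomb gases in \cite{LS}. Our upper bounds on the value follow the subadditivity method of \cite{GT,AGT}, and the planar lower bound adapts the linearization of \cite{AST}. The differentiability of the limit and the monotonicity of $\Phi$ come from the log-concavity property behind the varentropy inequality \cite{FMW}. The Pr\'ekopa--Leindler inequality was applied to semi-discrete entropic transport earlier in \cite{De}.

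\subsection{Organization of the paper}

Section \ref{sec:bias} states and derives the bias formulas. Section \ref{sec:choice} treats the choice of $\eps$, and Section \ref{sec:concl} lists open points. The two propositions on which the derivation rests are proved in the appendices.

\section{Bias of Sinkhorn barycenters}\label{sec:bias}

\subsection{Model and minimization problem}

Let $d\ge2$ and let $\Omega\subset\R^d$ be bounded, open and convex. Let $\rho$ be a probability density on $\Omega$ that is Lipschitz and bounded below there. We observe
\[
X_{ij}=\nabla\varphi_i(Z_{ij}),\qquad 1\le i\le n,\quad 1\le j\le p,
\]
where the $Z_{ij}$ are independent with law $\rho$. The functions $\varphi_i\in C^\infty(\R^d)$ are deterministic and may depend on $n$. Uniformly in $i$ and $n$, we assume that $A_i=\nabla^2\varphi_i$ is bounded below by a positive multiple of $I$, and that each derivative of $\varphi_i$ of order at least two is bounded. We also assume $\av\nabla\varphi_i=\mathrm{id}$, so that $\rho$ is the Wasserstein barycenter of the laws of the clouds.

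Let $\hat\nu_i$ and $\hat\rho_i$ be the empirical measures of $(X_{ij})_j$ and $(Z_{ij})_j$, and let $\bar\rho=\av\hat\rho_i$. Limits are taken as $\min(n,p)\to\infty$. A \emph{test function} is an $f\in C^\infty(\R^d)$ whose derivatives of each order at least two are bounded.

We write $v=y-z$ and $|v|_M^2=\langle Mv,v\rangle$. For $q\in\mathcal P_2(\R^d)$ and $\eps>0$, set
\[
H_\eps(q)=\eps\int q\log q+\frac{d\eps}2\log(\pi\eps),
\]
with value $+\infty$ if $q$ has no density, and set $H_0=0$. For a cost $c$ and a plan $\gamma=\mu(dz)q_z(dy)$, let
\[
J_c(\gamma)=\int c\,d\gamma+\int H_\eps(q_z)\,\mu(dz).
\]
Let $T_c(\mu,r)$ be the minimum of $J_c$ over plans with marginals $\mu$ and $r$. We drop the subscript when $c=|v|^2$.

\begin{defi}
For $\eps\ge0$, the Sinkhorn barycenter $\hr$ is any measurably chosen minimizer of $r\mapsto\av T(\hat\nu_i,r)$ on $\mathcal P_2(\R^d)$.
\end{defi}

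This is the estimator of \cite{BCP} without binning and with unrestricted support. For $\eps=0$ it is an empirical Wasserstein barycenter.

The Gibbs variational principle gives
\begin{equation}\label{gibbs}
\int(c(z,\cdot)-u)\,dq+H_\eps(q)\ \ge\ u^c(z):=-\eps\log\int e^{(u(y)-c(z,y))/\eps}\frac{dy}{(\pi\eps)^{d/2}},
\end{equation}
where $u^c(z)=\inf_y(c(z,y)-u(y))$ if $\eps=0$. In particular,
\begin{equation}\label{gauss}
a\int|v|^2dq+H_\eps(q)\ge\frac{d\eps}2\log a\qquad(a>0).
\end{equation}

\subsection{Bias properties}

For $d\ge3$ and $\lambda\ge1$, the \emph{cell sample} consists of $N$ uniform points in $Q$, where $N-1$ is Poisson with mean $\lambda$. Let $\mu$ be its empirical measure, let $b=\lambda^{-1/d}$, and put
\[
F_\lambda(s)=b^{-2}\,\E\,T(\mu,1_Q)\quad\text{with }\eps=sb^2,\qquad F=\lim_{\lambda\to\infty}F_\lambda .
\]
The existence of this limit is shown in Appendix \ref{app:value}. For $d=2$, put $F\equiv1/(4\pi)$.

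\begin{prop}\label{prop:Phi}
The function $F$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. The function
\[
\Phi(s)=\frac s4-\frac{F(s)-sF'(s)}{2d},\qquad\Phi(0)=-\frac{\beta_d}{2d},
\]
is continuous and strictly increasing on $[0,\infty)$, and $\Phi(s)\sim s/4$ as $s\to\infty$. In particular it has a unique zero $s_d>0$.
\end{prop}

\begin{thm}[Translations]\label{thm:shift}
Suppose that the maps $\nabla\varphi_i$ are translations, and write $\eps=th^2$. For every test function $f$ and every $t_0<\infty$,
\[
\E\sup_{0\le t\le t_0}\left|h^{-2}\int f\,d(\hr-\bar\rho)-\int_\Omega\rho^{1-2/d}\,\Phi(t\rho^{2/d})\,\Delta f\right|\longrightarrow0 .
\]
\end{thm}

For general deformations, the test function has to be shared among the clouds. Let $(f_i)\in H^1(\Omega)^n$ minimize
\begin{equation}\label{lift}
\av\int_\Omega\rho\,|\nabla f_i|^2_{A_i^{-1}}\quad\text{subject to}\quad\av f_i=f,\quad\int_\Omega f_i=\int_\Omega f .
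\end{equation}

\begin{thm}[Smooth deformations]\label{thm:warp}
Suppose that $\partial\Omega$ is smooth and $\rho\in C^\infty(\overline\Omega)$. Write $\eps=th^2$ and $\theta_i=(\det A_i)^{1/d}\rho^{-2/d}$. For every test function $f$, uniformly for $t$ in bounded sets,
\[
\E\int f\,d\hr-\int f\rho=h^2\,\av\int_\Omega\rho\,\theta_i\,\Phi(t/\theta_i)\,\dv(A_i^{-1}\nabla f_i)+o(h^2).
\]
\end{thm}

\begin{rmq}
For $f=|y|^2$ one has $A_i^{-1}\nabla f_i=2y$. Hence the second moment of the unregularized barycenter is too small, on average, by $\beta_dh^2\av\int\rho\,\theta_i+o(h^2)$. For translated clouds in the plane, the leading term of the bias is
\[
\frac\eps4\int_\Omega\rho\,\Delta f-\frac{\log p}{16\pi p}\int_{\partial\Omega}\partial_{\mathbf n}f .
\]
The contraction is then carried by the boundary and does not depend on $\rho$.
\end{rmq}

\subsection{Proof of Theorems \ref{thm:shift} and \ref{thm:warp}}

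Call continuous costs $c_i$ on $\overline\Omega\times\R^d$ \emph{admissible} if, for some $\kappa$ independent of $i$ and $n$, and some $\kappa$-Lipschitz fields $M_i$ of symmetric matrices,
\[
\kappa^{-1}|v|^2\le c_i(z,y)\le\kappa|v|^2,\qquad\big|c_i(z,y)-|v|^2_{M_i(z)}\big|\le\kappa|v|^3 .
\]

\begin{prop}\label{prop:value}
For admissible costs and $\eps=th^2$, let $V(t)=\min_r\av T_{c_i}(\hat\rho_i,r)$ and
\[
\FF(t)=\av\int_\Omega\rho\Big[\theta_iF(t/\theta_i)+\frac t2\log\det M_i\Big],\qquad\theta_i=(\det M_i)^{1/d}\rho^{-2/d}.
\]
Then $\E\sup_{t\le t_0}|h^{-2}V(t)-\FF(t)|\to0$. The minimizers satisfy $\E\sup_{t\le t_0}W_2^2(r,\rho)=O(h^2)$.
\end{prop}

The proof is in Appendix \ref{app:value}. We also need the regularity of the solution of \eqref{lift}.

\begin{lemma}\label{lem:lift}
In the setting of Theorem \ref{thm:warp}, the $f_i$ are bounded in each $C^k(\overline\Omega)$, uniformly in $i$ and $n$. The fields $\xi=\av A_i^{-1}\nabla f_i$ and $w_i=A_i^{-1}\nabla f_i-\xi$ satisfy
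\begin{equation}\label{divfree}
\int_\Omega\rho\,w_i\cdot\nabla g=0\qquad\text{for all }g\in H^1(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
The Euler--Lagrange equation says that $\int\rho A_i^{-1}\nabla f_i\cdot\nabla g$ is independent of $i$, which is \eqref{divfree}. Give the hyperplane $\{a\in\R^n:\sum a_i=0\}$ the norm $(\av a_i^2)^{1/2}$. The function $(f_i-f)_i$ takes values in it and solves a coercive Neumann system. The coefficient of this system is the compression of the diagonal operator $(\rho A_i^{-1})_i$, so its ellipticity and the operator norms of its derivatives are controlled independently of $n$. The standard $H^k$ estimates use only these bounds: one takes tangential difference quotients and then inverts the normal block. Hence $\av\|f_i\|_{H^k}^2\le C_k$, and $\xi$ is bounded in every $H^k$. Finally, \eqref{divfree} is a scalar Neumann problem for $f_i$ with datum $\xi$, which bounds each $f_i$.
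\end{proof}

For Theorem \ref{thm:warp}, extend $f_i-f$ and $\xi$ to compactly supported functions by a linear extension operator bounded on $C^4$. Then $\av f_i=f$ on $\R^d$. For Theorem \ref{thm:shift}, take $f_i=f$, $\xi=\nabla f$ and $w_i=0$; the lemma is not needed.

\paragraph{Step 1: change of cost.}
The costs
\[
c_i(z,y)=2\big[\varphi_i(y)-\varphi_i(z)-\nabla\varphi_i(z)\cdot v\big]
\]
are admissible, with $M_i=A_i$. The difference $|\nabla\varphi_i(z)-y|^2-c_i(z,y)$ is $|y|^2-2\varphi_i(y)$ plus a function of $z$, and the average of $|y|^2-2\varphi_i(y)$ over $i$ is constant. So $\hr$ attains $V(t)$. Let $\gamma_i$ be corresponding optimal plans.

\paragraph{Step 2: two identities.}
Push all the plans forward by $y\mapsto y+\delta\xi(y)$. They keep a common second marginal, and the entropy term changes by $-\eps\int\log\det(I+\delta D\xi)\,d\hr$. Optimality at $\delta=0$ gives
\begin{equation}\label{id1}
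\av\int\xi(y)\cdot(\nabla\varphi_i(y)-\nabla\varphi_i(z))\,d\gamma_i=\frac\eps2\int\dv\xi\,d\hr .
\end{equation}
Next, move each $Z_{ij}$ for time $\delta$ along the flow of $w_i$. By \eqref{divfree}, this flow preserves $\Omega$ and $\rho$, so $\E V(t)$ is unchanged. The moved plans are competitors for the moved data, and they have the same entropy. Since $\nabla_zc_i=-2A_i(z)v$, we obtain $0\le-2\delta\,\E S+O(\delta^2)$, where
\[
S=\av\int\langle A_i(z)w_i(z),v\rangle\,d\gamma_i .
\]
Both signs of $\delta$ are allowed, so $\E S=0$. For translations, $S=0$.

Now define
\[
R_i(z,y)=f_i(y)-f_i(z)-\xi(y)\cdot(\nabla\varphi_i(y)-\nabla\varphi_i(z))-\langle A_i(z)w_i(z),v\rangle
\]
and $\mathcal R=\av\int R_i\,d\gamma_i$. By \eqref{id1},
\begin{equation}\label{exact}
\int f\,d\hr-\av\int f_i\,d\hat\rho_i=\mathcal R+\frac\eps2\int\dv\xi\,d\hr+S .
\end{equation}
Because $\nabla f_i=A_i(\xi+w_i)$ on $\Omega$, the part of $R_i$ that is linear in $v$ vanishes. Thus $|R_i|\le C|v|^2$ and $|R_i-\langle B_i(z)v,v\rangle|\le C|v|^3$, where
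\[
2B_i=\nabla^2f_i-A_iD\xi-(D\xi)^TA_i-(\xi\cdot\nabla)A_i .
\]

\paragraph{Step 3: differentiation of the value.}
For small $|\delta|$, the costs $c_i+\delta R_i$ are admissible, with $M_i=A_i+\delta B_i$. Let $V_\delta$ and $\FF_\delta$ be the associated quantities. Testing with the $\gamma_i$ gives $V_{\pm\delta}\le V_0\pm\delta\mathcal R$, that is,
\[
\frac{V_\delta-V_0}\delta\le\mathcal R\le\frac{V_0-V_{-\delta}}\delta\qquad(\delta>0).
\]
By Proposition \ref{prop:Phi}, $\partial_\delta\FF_\delta$ is continuous in $\delta$, uniformly in $n$ and $t\le t_0$. Its value at $\delta=0$ is
\[
\dot\FF=\av\int_\Omega\rho\,\sigma_i\tr(A_i^{-1}B_i),\qquad\sigma_i=t-2\theta_i\Phi(t/\theta_i).
\]
Apply Proposition \ref{prop:value} at $0$ and $\pm\delta$, and then let $\delta\to0$. We get $\E\sup_{t\le t_0}|h^{-2}\mathcal R-\dot\FF|\to0$. By the same proposition, $\int\dv\xi\,d(\hr-\rho)\to0$ in the same sense.

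\paragraph{Step 4: simplification.}
Differentiating $\nabla f_i=A_i(\xi+w_i)$ and using the symmetry of $\nabla^3\varphi_i$ gives
\[
\tr(A_i^{-1}\nabla^2f_i)=\dv(\xi+w_i)+(\xi+w_i)\cdot\nabla\log\det A_i .
\]
Moreover $\log\det A_i=d\log\theta_i+2\log\rho$ and $w_i\cdot\nabla\log\rho=-\dv w_i$. Hence
\[
2\tr(A_i^{-1}B_i)=-\dv(A_i^{-1}\nabla f_i)+d\,w_i\cdot\nabla\log\theta_i .
\]
As $\sigma_i$ is a continuous function of $\theta_i$, the field $\sigma_i\nabla\log\theta_i$ is a gradient. By \eqref{divfree}, the last term does not contribute to $\dot\FF$. Therefore
\[
\dot\FF+\frac t2\int_\Omega\rho\dv\xi=\av\int_\Omega\rho\,\theta_i\Phi(t/\theta_i)\dv(A_i^{-1}\nabla f_i).
\]
Inserting this in \eqref{exact} proves Theorem \ref{thm:shift}. Taking expectations proves Theorem \ref{thm:warp}.\qed

\section{Choice of the regularization parameter}\label{sec:choice}

The infimum below is taken after seeing the data. It therefore covers the Goldenshluger--Lepski rule and every other selection rule.

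\begin{thm}\label{thm:barrier}
Suppose that the maps $\nabla\varphi_i$ are translations.
\begin{enumerate}
\item[(i)] If $\rho$ is uniform on $\Omega$ and $\eps=s_d|\Omega|^{2/d}h^2$, then $\E|\int f\,d(\hr-\bar\rho)|=o(h^2)$ for every test function $f$.
\item[(ii)] Otherwise, there are $c>0$ and a finite set $\mathcal G$ of test functions such that
\[
\mathbb P\Big(\inf_{\eps\ge0}\ \max_{f\in\mathcal G}\Big|\int f\,d(\hr-\bar\rho)\Big|\ge ch^2\Big)\longrightarrow1 .
\]
\end{enumerate}
If $nph^4\to\infty$, which is automatic for $d\ge4$, then $\bar\rho$ may be replaced by $\rho$ in both statements.
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{thm:shift}. For (ii), we first treat large $\eps$. Here $c_i=|v|^2$. Adding independent $\mathcal N(0,\frac\eps2I)$ noise to $y$ in the unregularized plans raises the cost by $d\eps/2$. By convexity, it makes the entropy term at most $-d\eps/2$. Hence
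\begin{equation}\label{mono}
V(t)\le V(0).
\end{equation}
Let $\mathcal E=\av\int|v|^2d\gamma_i$. Inequality \eqref{gauss} with $a=1/2$ gives $\mathcal E\le2V(t)+d\eps\log2$. For $f=|y|^2$ we have $R_i=-|v|^2$, so \eqref{exact} yields
\[
\int|y|^2d(\hr-\bar\rho)=d\eps-\mathcal E\ge(1-\log2)\,d\eps-2V(0).
\]
Since $V(0)/h^2$ converges in probability to a constant, there is $t_0$ such that, with probability tending to one, this exceeds $h^2$ for all $\eps\ge t_0h^2$.

For $t\le t_0$, let $P_t=1_\Omega\,\rho^{1-2/d}\Phi(t\rho^{2/d})$. This function is not zero, since $\rho$ is not constant and $\Phi$ vanishes only at $s_d>0$. It has compact support, so it is not harmonic on $\R^d$. Thus $\int P_t\Delta f\ne0$ for some $f\in C_c^\infty$. By continuity in $t$ and compactness, finitely many such $f$ give a positive lower bound on $[0,t_0]$. Theorem \ref{thm:shift} concludes. The last assertion holds because $\E|\int f\,d(\bar\rho-\rho)|=O((np)^{-1/2})$.
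\end{proof}

\begin{rmq}
The leading term can be removed by combining two barycenters. Let $p$ be even and $k=2^{2/d}$. Split each cloud in half, and let $\hat r'$ be the barycenter of the $2n$ halves with parameter $k\eps$. By Theorem \ref{thm:warp}, the signed measure $(k\hr-\hat r')/(k-1)$ has bias $o(h^2)$ on test functions whenever $\eps=O(h^2)$. This needs no knowledge of $\Phi$, $\rho$ or the deformations. A similar extrapolation for transport costs is proposed in \cite{GW}.
\end{rmq}

\section{Conclusion and perspectives}\label{sec:concl}

By \eqref{intro}, the parameter $\eps$ acts as a bandwidth only where $\eps\rho^{2/d}$ is large compared with $h^2$. This scale is set by the size of one cloud, not by the total number of points. Our results are limited to smooth test functions and to $n\to\infty$, and Theorem \ref{thm:barrier} is proved only for translations. For fixed $n$, a multi-marginal cell problem should replace $F$. For $d\ge3$ we have no explicit value of $s_d$; in the plane, $s_2=1/(4\pi)$.

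\appendix

\section{The cell problem}\label{app:cell}

Let $d\ge3$ and $\eps=sb^2$. Estimates are uniform for $s$ in a bounded set, as $\lambda\to\infty$. Write $T=T(\mu,1_Q)$ and $W_4=W_4(\mu,1_Q)$. Every coupling of $\mu$ and $1_Q$ has $q_z\le N$, so $H_\eps(q_z)\le Cb^2N/\lambda$. With \eqref{gauss} and \cite{GT}, this shows that $T\ge0$ and that $T/b^2$ and $W_4^2/b^2$ are bounded in $L^2$. The optimal plan $\gamma$ satisfies
\begin{equation}\label{energy}
\int|v|^2d\gamma\le2T+d\eps\log2 .
\end{equation}

Let $\psi,\phi$ be optimal potentials, normalized by $\int_Q\phi=0$, so that $T=\int\psi\,d\mu$. Put $D(z,y)=\psi(z)+\phi(y)$. If $\eps>0$, then
\begin{equation}\label{cond}
q_z(y)=(\pi\eps)^{-d/2}e^{(D(z,y)-|v|^2)/\eps}\,1_Q(y),\qquad\int q_z\,\mu(dz)=1_Q .
\end{equation}
If $\eps=0$, then $D\le|v|^2$, with equality $\gamma$-almost everywhere. In both cases,
\begin{equation}\label{grad}
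\nabla\phi(y)=2\,\E_\gamma[v\mid y],\qquad\text{and}\qquad D\le|v|^2+Cb^2\ \text{ if }N\le2\lambda .
\end{equation}
By \eqref{cond}, $1/q_z$ is, on $Q$, a sum of exponentials of affine functions. In particular $q_z$ is log-concave.

\begin{lemma}\label{lem:convex}
On $[0,\infty)$, the function $F_\lambda(s)-\frac d2s\log s$ is concave and $G_\lambda(s)=F_\lambda(s)+\frac d2s\log(\pi s)$ is convex. On bounded sets, $|F_\lambda'(s)|\le C+\frac d2|\log s|$.
\end{lemma}

\begin{proof}
The first function is the expectation of an infimum of affine functions. It is continuous at $0$ because $0\le\int q_z\log q_z\le\log N$ for every coupling.

Fix $s_0>0$, and let $\tilde q_z(y)=b^dq_z(z+by)$ be the rescaled optimal densities at $s_0$. For a density $q$, set
\[
\Lambda_q(s)=-s\log\Big((\pi s)^{-d}\int q^{s_0/s}\Big).
\]
Apply \eqref{gibbs} at parameter $s$ to the potential $\phi$ that is optimal at $s_0$, extended by $-\infty$ outside $Q$. Using \eqref{cond}, we obtain
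\begin{equation}\label{minor}
G_\lambda(s)-G_\lambda(s_0)\ge\E\int\big[\Lambda_{\tilde q_z}(s)-\Lambda_{\tilde q_z}(s_0)\big]\,\mu(dz).
\end{equation}
If $q=e^{-W}$ with $W$ convex, then $\alpha^d\int q^\alpha=\int e^{-\alpha W(y/\alpha)}dy$ is log-concave in $\alpha>0$, by Pr\'ekopa's theorem (see \cite{FMW}). Taking the perspective of its logarithm shows that $\Lambda_q$ is convex. So $G_\lambda$ has a convex minorant touching it at each $s_0$, and it is convex. The derivative bound follows from the two convexity properties and the local boundedness of $F_\lambda$.
\end{proof}

The next lemma gives almost optimal potentials that vanish near $\partial Q$. Let $c_\eta=(1-\eta)|v|^2$. Let $\E'$ denote expectation when $N$ itself is Poisson with mean $\lambda$.

\begin{lemma}\label{lem:cut}
Fix a small $\eta>0$. There is a $C_\eta$-Lipschitz function $u$ on $\R^d$, determined by $\eta$, $\eps$ and the points, such that $|u(y)|\le\eta^2\dist(y,Q^c)^2$ and, for large $\lambda$,
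\[
\E\int u^{c_\eta}d\mu+\E'\int_Qu\ \ge\ b^2\big(F_\lambda(s)-C\sqrt\eta\big).
\]
\end{lemma}

\begin{proof}
\emph{The potentials are small.} By \eqref{energy} and \eqref{grad}, $\|\nabla\phi\|_2=O_P(b)$. For a fixed Neumann eigenfunction $g$ of $Q$,
\[
\int_Q\nabla\phi\cdot\nabla g=2\int\nabla g(y)\cdot v\,d\gamma=2\int g\,d(1_Q-\mu)+O_P(b^2)=O_P(\lambda^{-1/2}+b^2)=o_P(b).
\]
So $\phi/b$ is bounded in $H^1$ in probability, and each of its Fourier coefficients tends to zero. Hence $\|\phi\|_2=o_P(b)$. As $\phi$ is $2\sqrt d$-Lipschitz, $\|\phi\|_\infty=o_P(1)$. As $\psi$ is the transform of $\phi$ over $Q$, we have $\|\psi\|_\infty\le\|\phi\|_\infty+C\eps$. The function
\[
k(z)=\psi(z)+\int\phi\,q_z=\int|v|^2q_z+H_\eps(q_z)
\]
is nonnegative and has $\mu$-integral $T$. Thus $\int k^2d\mu\le\|k\|_\infty T=o_P(b^2)$. By Jensen's inequality,
\[
\|\psi\|_{L^2(\mu)}\le\|k\|_{L^2(\mu)}+\|\phi\|_2=o_P(b).
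\]

\emph{Cut-off.} Take $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1-4\eta$ and $\int_Q\zeta\le5\eta$, where $\zeta=1-\chi$. Then
\[
\chi(y)\phi(y)+\chi(z)\psi(z)=\chi(y)D+(\chi(z)-\chi(y))\psi(z)\le\chi(y)D+\eta|v|^2+C_\eta\psi(z)^2 .
\]
Since $\zeta\ge4\eta$, this implies
\[
\chi\phi(y)-c_\eta(z,y)\le-\chi\psi(z)+C_\eta\psi(z)^2+\chi(y)(D-|v|^2)-\tfrac12\zeta(y)|v|^2 .
\]
If $\eps=0$, the last two terms are nonpositive. If $\eps>0$, put $g_z=(\pi\eps)^{-d/2}e^{-|v|^2/(2\eps)}$. Their contribution to the transform is $-\eps\log\int q_z^\chi g_z^\zeta$, and
\[
\int q_z^\chi g_z^\zeta\le\int(\chi q_z+\zeta g_z)\le1+2^{d/2}\zeta(z)+C_\eta\sqrt\eps .
\]
In both cases,
\begin{equation}\label{cut1}
\int(\chi\phi)^{c_\eta}d\mu\ge\int\chi\psi\,d\mu-C\eta b^2-o_P(b^2).
\end{equation}
To bound the part that was cut off, integrate against a $W_4$-optimal plan $\gamma'$. By \eqref{grad} and the Cauchy--Schwarz inequality,
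\begin{equation}\label{cut2}
\int\zeta\psi\,d\mu+\int_Q\zeta\phi=\int\big[\zeta(y)D+(\zeta(z)-\zeta(y))\psi(z)\big]d\gamma'\le C\sqrt\eta\,(W_4^2+b^2)+o_P(b^2).
\end{equation}

\emph{Conclusion.} Let $X(u)=\int u^{c_\eta}d\mu+\int_Qu$. Set $u=\chi\phi$ if
\[
|\chi\phi|\le\eta^2\dist(\cdot,Q^c)^2,\qquad\|\chi\phi\|_2\le N^{-1/d},\qquad X(\chi\phi)\ge X(0).
\]
Otherwise, or if there are no points, set $u=0$. Then always $X(u)\ge X(0)\ge-Cb^2$. The first two conditions hold with probability tending to one. By \eqref{cut1} and \eqref{cut2}, so does the bound $X(u)\ge T-C\sqrt\eta(W_4^2+b^2)$. Uniform integrability gives $\E X(u)\ge b^2(F_\lambda(s)-C\sqrt\eta)$. Finally, $\E$ has density $N/\lambda$ with respect to $\E'$, so
\[
\Big|(\E-\E')\int_Qu\Big|\le\E'\big[|N/\lambda-1|\,N^{-1/d}1_{N\ge1}\big]=O(\lambda^{-1/2}b)=o(b^2).\qedhere
\]
\end{proof}

\section{Limit of the optimal value -- Proof of Proposition \ref{prop:value}}\label{app:value}

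\subsection{Reductions}

Let $T_i=T_{c_i}(\hat\rho_i,\rho)$, so that $V\le\av T_i$. For fixed $t$, we shall prove
\begin{equation}\label{UL}
\av\E T_i\le h^2(\FF+o(1)),\qquad\E V\ge h^2(\FF-o(1)).
\end{equation}
We first explain why this suffices.

The upper-bound constructions below, with $t=0$, give $\E W_2^2(\hat\rho_i,\rho)\le Ch^2$. Take a $W_2$-optimal plan, and resample $y$ from $\rho$ within a partition of $\Omega$ into $O(h^{-d})$ sets of diameter at most $h$. Together with \eqref{gauss}, this gives $|T_i|\le C(W_2^2(\hat\rho_i,\rho)+h^2)$ for $t\le t_0$. Using \eqref{gauss} again, every minimizer $r$ satisfies
\begin{equation}\label{close}
W_2^2(r,\rho)\le C\Big(h^2+\av W_2^2(\hat\rho_i,\rho)\Big).
\end{equation}
This is the last claim of the proposition.

The variable $W_2(\hat\rho_i,\rho)$ is a $p^{-1/2}$-Lipschitz function of the sample. By the tensorized Poincar\'e inequality, its variance is $O(1/p)=o(h^2)$. Hence the independent variables $T_i/h^2$ are uniformly integrable, and $\E|\av(T_i-\E T_i)|=o(h^2)$. With \eqref{UL} and $V\le\av T_i$, this gives $\E|h^{-2}V(t)-\FF(t)|\to0$.

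The function $h^{-2}V(t)-\frac d2t\log t$ is an infimum of affine functions on $[0,\infty)$. This includes $t=0$, since plans can be mollified. Hence it is concave. The functions $\FF(t)-\frac d2t\log t$ are equicontinuous on bounded sets, by Lemma \ref{lem:convex}. Between two nodes of a grid, a concave function lies above its chord and below the extension of the next chord. Using fine grids of $[0,t_0+1]$, we obtain uniformity in $t$.

\paragraph{Freezing and gluing.}
Fix a small $\eta>0$. Cut $\Omega$ by a grid into finitely many convex sets $U$ of diameter at most $\eta^2$. On each $U$, replace $M_i$ by one of its values. This defines $\bar M_i$, $\bar\theta_i$ and $\bar c_i=|v|^2_{\bar M_i(z)}$. Constants $C$ do not depend on $\eta$ or on the parameter $L$ below. Terms $o(\cdot)$ are taken at fixed $\eta$ and $L$.

Let $\gamma$ be a plan from $\hat\rho_i$ to a density $\tilde r$. Put $m_k=\int|v|^kd\gamma$ and $\omega=W_2(\tilde r,\rho)$. Glue $\gamma$ to an optimal plan from $\tilde r$ to $\rho$. The quantity $\iint q_z\log q_z\,d\hat\rho_i$ equals the mutual information of $\gamma$ plus $\int\tilde r\log\tilde r$, and gluing does not increase mutual information. Therefore
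\begin{equation}\label{glue}
T_i\le J_{\bar c_i}(\gamma)+C\big(\eta m_2+m_3+\omega\sqrt{m_2}+\omega^2\big)+\eps\Big(\int\rho\log\rho-\int\tilde r\log\tilde r\Big)_+ .
\end{equation}
In our applications, $\E\omega^2\to0$ and $\tilde r$ has bounded second moment. By lower semicontinuity of the entropy, the last term then has expectation $o(h^2)$.

\subsection{Dimension $d\ge3$}

For each $i$ and $U$, tile space by translates of $Lh\bar M_i^{-1/2}Q$, and intersect the tiles with $U$. Call the resulting sets $P$ cells, and call a cell full if it is a whole tile. There are at most $C(Lh)^{-d}$ cells for large $p$, and $O(h^{1-d})$ of them are not full.

The affine map from a full cell onto $Q$ turns $J_{\bar c_i}$ into $(Lh)^2J+\frac\eps2\log\det\bar M_i$, where $J$ has regularization $t/L^2$. Transforms \eqref{gibbs} scale in the same way. Given $Z_{i1}\in P$, the rescaled points of cloud $i$ in $P$ are within $o(1)$, in total variation, of the cell sample with
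\[
\lambda_i=(L^2/\bar\theta_i)^{d/2},\qquad b^2=\bar\theta_i/L^2,\qquad s=t/\bar\theta_i,
\]
evaluated at any point of $P$. Without the conditioning, the same holds with the law $\E'$. These approximations are uniform, and we apply them only to bounded functions of the rescaled points. Let $\FF_L$ be $\FF$ with $\bar M_i,\bar\theta_i,F_{\lambda_i}$ in place of $M_i,\theta_i,F$.

\paragraph{Upper bound.}
In each cell, couple $\hat\rho_i$ with the uniform measure of equal mass. Use the optimal plan in full cells and the product plan in the others. The latter contribute at most $o(h^2)$ in expectation, because $|P|\log(h^d/|P|)\le h^d$. Thus
\[
\av\E J_{\bar c_i}(\gamma)\le h^2(\FF_L+o(1)).
\]
Also $m_3=o(h^2)$, and $\E m_2\le Ch^2$ by \eqref{energy}.

The second marginal is $\tilde r=\sum_P\hat\rho_i(P)1_P/|P|$. Moving the excess mass within each cell gives $W_2^2(\E\tilde r,\rho)\le C(Lh)^3$. For probability densities on $\Omega$ one has \cite[Lemma 2.2]{AGT}
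\begin{equation}\label{H-1}
W_2^2(r_1,r_2)\le C(\inf\nolimits_\Omega r_2)^{-1}\|r_1-r_2\|_{H^{-1}}^2 .
\end{equation}
Now $\tilde r$ is the mean of $p$ independent functions of the form $1_P/|P|$, and $L^{2d/(d+2)}$ embeds in the dual of $H^1(\Omega)$. So
\[
\E W_2^2(\tilde r,\E\tilde r)\le\frac Cp\sum_P\rho(P)\,|P|^{2/d-1}\le CL^{2-d}h^2 .
\]
For large $L$, \eqref{glue} gives $\av\E T_i\le h^2(\FF_L+C\eta+o(1))$.

\paragraph{Lower bound.}
Shift each tiling by an independent vector that is uniform in a tile. In each full cell, place the rescaled function of Lemma \ref{lem:cut}, multiplied by $(Lh)^2$. Let $u_i$ be the sum of these functions for cloud $i$, and let $\bar u=\av u_i$. By \eqref{gibbs}, for a minimizer $r$,
\begin{equation}\label{dual}
V\ge\av\int u_i^{c_i}\,d\hat\rho_i+\int\bar u\,dr .
\end{equation}

Let $z$ lie in a full cell $P$. For $y\notin P$ we have $|u_i(y)|\le C\eta^2|v|^2$. Hence, for $|v|\le\eta^2$ and $\eta$ small,
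\[
c_i(z,y)-u_i(y)\ge(1-\eta)\bar c_i(z,y)-u_i(y)1_P(y).
\]
As $|u_i|\le(Lh)^2$, the region $|v|>\eta^2$ changes the transform by $o(h^2)$. So $u_i^{c_i}(z)$ is at least $(Lh)^2u^{c_\eta}+\frac\eps2\log\det\bar M_i-o(h^2)$, with $u^{c_\eta}$ evaluated at the rescaled point. Points outside full cells contribute $o(h^2)$ in expectation.

The last term of \eqref{dual} needs care, because $r$ depends on the data. Let $a(z)=\av L^2\,\E'\int_Qu$, computed with intensities $\lambda_i(z)$. Fix $z$ in the interior of some $U$. By the random shifts, $h^{-2}\E\bar u(z+hx)-a(z)\to0$ for each $x$. The functions $x\mapsto h^{-2}u_i(z+hx)$ are independent, uniformly bounded and uniformly Lipschitz. Since $n\to\infty$, for every $R$,
\[
\E\sup_{|y-z|\le Rh}|h^{-2}\bar u(y)-a(z)|\to0 .
\]
By \eqref{close}, an optimal plan from $\rho$ to $r$ moves an expected mass at most $C/R^2$ farther than $Rh$. Letting $R\to\infty$ gives $h^{-2}\E\int\bar u\,dr=\int a\rho+o(1)$. Lemma \ref{lem:cut} now yields, for large $L$,
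\[
\E V\ge h^2(\FF_L-C\sqrt\eta-o(1)).
\]

\paragraph{Conclusion.}
First take $\Omega=Q$, $\rho=1$ and $c_i=|v|^2$. The two bounds give $F_\lambda(t)\le F_{\lambda'}(t)+C\sqrt\eta$ for all large $\lambda,\lambda'$. So $F=\lim F_\lambda$ exists, and the convergence is locally uniform by Lemma \ref{lem:convex}. In the general case, let $L\to\infty$ and then $\eta\to0$ to obtain \eqref{UL}.

\subsection{Dimension $d=2$}

Here $\rho\,\theta_iF=\sqrt{\det M_i}/(4\pi)$.

\paragraph{Upper bound.}
Let $\rho_U=\rho1_U/\rho(U)$. On each $U$, couple $\hat\rho_i$ with $\hat\rho_i(U)\rho_U$, optimally for $\bar c_i$ and without entropy. By \cite[Theorem 1.1]{AGT}, applied on $\bar M_i^{1/2}U$, the expected cost is
\[
h^2\Big(\frac{|U|\sqrt{\det\bar M_i}}{4\pi}+o(1)\Big).
\]
Add to $y$ independent noise with law $g_U=\mathcal N(0,\frac\eps2\bar M_i^{-1})$. By convexity of the entropy, the extra cost and the entropy term together are at most $\frac\eps2\log\det\bar M_i$ per unit mass. The resulting plan has $\E m_2\le Ch^2$, $\E m_3\le C\eta h^2$ and $\tilde r=\sum_U\hat\rho_i(U)\,\rho_U*g_U$.

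We have $W_2(\rho_U*g_U,\rho_U)=o(h)$. To see this, write $\rho_U$ as the square of a function in $C_c^\infty(U)$ plus a nonnegative remainder of arbitrarily small mass $m$. The first part has finite Fisher information, so the heat flow moves it by $O(\eps)$ in $W_2$. The remainder costs at most $Cm\eps$. Moreover, \eqref{H-1} gives $\E W_2^2(\sum_U\hat\rho_i(U)\rho_U,\rho)=O(1/p)$. So $\E\omega^2=o(h^2)$, and \eqref{glue} gives the upper bound as $\eta\to0$.

\paragraph{Lower bound.}
Let $\tau=p^{\eta-1}$. For $x\in\Omega$, let $k_a$ be the density of $\mathcal N(0,2aM_i(x)^{-1})$, and set
\[
K_{i,x}=\int_\tau^1k_a\,da,\qquad u_i(y)=-\int\frac2{\rho(x)}K_{i,x}(y-x)\,(\hat\rho_i-\rho)(dx).
\]
Then $|\nabla K_{i,x}(v)|\le C/|v|$ and $\nabla K_{i,x}(0)=0$. Integration by parts gives
\[
\int|\nabla K_{i,x}|^2_{M_i(x)^{-1}}=\int K_{i,x}(k_\tau-k_1)=K_{i,x}(0)+O(1).
\]
Put
\[
\Gamma_i=\frac1p\int_\Omega K_{i,x}(0)\,dx=(1-\eta)h^2\int_\Omega\frac{\sqrt{\det M_i}}{4\pi}.
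\]
Expanding the sums over the sample, and using that $\rho$ and $M_i$ are Lipschitz, we find
\begin{equation}\label{plane}
-\E\int u_i\,d\hat\rho_i=2\Gamma_i+O(1/p),\qquad\E\int|\nabla u_i|^2_{M_i^{-1}}\,d\hat\rho_i\le4\Gamma_i+O(1/p).
\end{equation}
The $u_i$ are centered and independent. So \eqref{plane} also holds for $\tilde u_i=u_i-\frac1n\sum_ju_j$, with an additional error $O(h^2/n)$.

The derivatives of $K_{i,x}$ of order at most two have supremum and squared $L^2$ norm $O(1/\tau)$. By Bernstein's inequality, the corresponding derivatives of $u_i$ exceed $p^{-\eta/4}$ at a given point with probability at most $C\exp(-cp^{\eta/2})$. Third derivatives are $O(\tau^{-3/2})$ and the kernels have Gaussian tails, so a net of polynomial size gives
\[
\E\|u_i\|_{C^2(\R^2)}^k=O(p^{-k\eta/4})\qquad\text{for all }k\ge1 .
\]
By Minkowski's inequality the same holds for $\tilde u_i$. On the event $\|\tilde u_i\|_{C^2}\le p^{-\eta/8}$, for large $p$ and $|v|\le\eta^2$,
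\[
c_i(z,y)-\tilde u_i(y)\ge(1-\eta)|v|^2_{M_i(z)}-\tilde u_i(z)-\nabla\tilde u_i(z)\cdot v,
\]
and the region $|v|>\eta^2$ is again negligible. Completing the square gives
\[
\tilde u_i^{c_i}(z)\ge-\tilde u_i(z)-\frac{|\nabla\tilde u_i(z)|^2_{M_i(z)^{-1}}}{4(1-\eta)}+\frac\eps2\log\det M_i(z)-C\eta h^2 .
\]
The complementary event has probability smaller than any power of $1/p$, and all terms are polynomially bounded on it. Since $\sum_i\tilde u_i=0$, \eqref{gibbs} gives $V\ge\av\int\tilde u_i^{c_i}d\hat\rho_i$. With \eqref{plane}, we obtain $\E V\ge h^2(\FF-C\eta-o(1))$. This proves \eqref{UL}.\qed

\section{Strict monotonicity -- Proof of Proposition \ref{prop:Phi}}

For $d=2$, $\Phi(s)=s/4-1/(16\pi)$. Let $d\ge3$. By \cite{GT}, $F(0)=\beta_d$. By Lemma \ref{lem:convex}, $F$ is continuous, it is $C^1$ on $(0,\infty)$ with $|F''(s)|\le d/(2s)$ in the sense of distributions, and $sF'(s)\to0$ at $0$. So $\Phi$ is continuous. By \eqref{mono} and Proposition \ref{prop:value}, $0\le F\le\beta_d$. Taylor's formula on $[s,s+\sqrt s]$ then gives $F'(s)=O(s^{-1/2})$, whence $\Phi(s)\sim s/4$.

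Let $G=\lim G_\lambda$. Since $\Phi'=sG''/(2d)$ almost everywhere, it remains to show that the convex function $G$ is not affine on any interval $[s_0-a,s_0+a]\subset(0,\infty)$. Suppose it is. For log-concave $q$, put
\[
I(q)=\Lambda_q(s_0+a)+\Lambda_q(s_0-a)-2\Lambda_q(s_0)\ge0 .
\]
By \eqref{minor}, $\E\int I(\tilde q_z)\,d\mu\to0$. On $Q$ we have $\nabla\log q_z=(\nabla\phi-2v)/\eps$. By \eqref{energy} and \eqref{grad}, the second moment of $\tilde q_z$ and its Fisher information inside the rescaled cube are bounded on average. Also $\tilde q_z\le N/\lambda$. By Markov's inequality, we can select among these densities a sequence $q_k\le2$, on cubes exhausting $\R^d$, with bounded second moments, bounded interior Fisher informations, and $I(q_k)\to0$.

A subsequence converges weakly to a density $q$. When log-concave densities converge weakly to a density, the limit is log-concave, and the convergence holds almost everywhere and in $L^1(e^{c|y|}dy)$ for some $c>0$ \cite[Proposition 2]{CS}. Thus $\int q_k^\alpha\to\int q^\alpha$ for all $\alpha>0$, and $I(q)=0$. By lower semicontinuity, $\sqrt q\in H^1(\R^d)$. Let $\mathcal O$ be the interior of the support of $q$. On $\mathcal O$, the function $1/q$ is a pointwise limit of Laplace transforms of positive measures. Hence it is the Laplace transform of a positive measure $\sigma$.

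The function $\Lambda_q$ is convex and real-analytic, and $I(q)=0$, so it is affine on $(0,\infty)$. This means $\int q^\alpha=C\alpha^{-d}m^\alpha$, and letting $\alpha\to\infty$ identifies $m=\max q$. Take $q$ upper semicontinuous, translate a maximum point to the origin, and let $W=\log(m/q)$. Comparing $\alpha=1$ with $\alpha=2$ gives
\[
\int e^{-2W(y/2)}dy=\int e^{-W(y)}dy .
\]
By convexity $2W(y/2)\le W(y)$, so equality holds on $\mathcal O$. Therefore $W$ is affine on every segment from $0$ to a point $y\in\mathcal O$.

The second derivative of $W$ in direction $y$ is the variance of $\langle y,\cdot\rangle$ under an exponential tilt of $\sigma$. So $\langle y,\cdot\rangle$ is $\sigma$-almost everywhere constant for each $y\in\mathcal O$, and $\sigma$ is a point mass. Consequently $q$ is the exponential of an affine function times $1_{\mathcal O}$. Integrability forces $\mathcal O\ne\R^d$. Then $\sqrt q$ jumps across $\partial\mathcal O$, which contradicts $\sqrt q\in H^1(\R^d)$.\qed

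\begin{thebibliography}{99}\small
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem{AGT} L. Ambrosio, M. Goldman and D. Trevisan. On the quadratic random matching problem in two-dimensional domains. arXiv:2110.14372.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{BCP} J. Bigot, E. Cazelles and N. Papadakis. Data-driven regularization of Wasserstein barycenters with an application to multivariate density registration. arXiv:1804.08962.
\bibitem{BGKL} J. Bigot, R. Gouet, T. Klein and A. L\'opez. Minimax convergence rate for estimating the Wasserstein barycenter of random measures on the real line. arXiv:1606.03933.
\bibitem{BK} J. Bigot and T. Klein. Characterization of barycenters in the Wasserstein space by averaging optimal transport maps. arXiv:1212.2562.
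\bibitem{Ch} L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.
\bibitem{CS} M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{De} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. arXiv:2110.12678.
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.
\bibitem{GW} F. Genans and O. Wintenberger. Geometry-aware optimal transport: fast intrinsic dimension and Wasserstein distance estimation. arXiv:2602.04335.
\bibitem{GT} M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. arXiv:2009.04128.
\bibitem{HMZ} F. Heinemann, A. Munk and Y. Zemel. Randomised Wasserstein barycenter computation: resampling with statistical guarantees. arXiv:2012.06397.
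\bibitem{HGT} M. Huesmann, M. Goldman and D. Trevisan. Asymptotics for random quadratic transportation costs. Preprint, 2024.
\bibitem{HW} M. Huesmann and A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.
\bibitem{JCG} H. Janati, M. Cuturi and A. Gramfort. Debiased Sinkhorn barycenters. arXiv:2006.02575.
\bibitem{LS} T. Lebl\'e and S. Serfaty. Fluctuations of two dimensional Coulomb gases. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{LC} C. Le Coz, A. Tantet, R. Flamary and R. Plougonven. A barycenter-based approach for the multi-model ensembling of subseasonal forecasts. arXiv:2310.17933.
\bibitem{LZC} P. Li, C. Zhu and X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.
\bibitem{PSWG} J. Peng, F. Stijven, L. Wang and P. B. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.
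\bibitem{Xu} Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
\end{thebibliography}

\end{document}
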